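# Linear forecasts for learning in games: Fast forgetting versus universal consistency

Claude

*Autonomous unpublished manuscript*

**Abstract** The tracking forecast of Mannor, Shamma, and Arslan is a weighted average of past outcomes that is weakly calibrated for all sequences over two outcomes, but not over three. We ask how far its weights can be changed if a logit response to the forecast is to have vanishing regret against every opponent, in the limit of small smoothing. We allow arbitrary signed, time-varying weights that are fixed in advance, have bounded absolute sums, and asymptotically sum to one. Regret vanishes in one game without a weakly dominant move if and only if it vanishes in all finite games. This happens exactly when the forecast agrees, in time average, with a *pooling forecast*, a scheme that never counts an observation twice. As a consequence, the tracking forecast forgets as fast as possible. If regret vanishes and the weights at stage $k$ are at most $k^{-\rho}$, with $0<\rho<1$, then at most stages the outcomes older than $tk^\rho$ must retain weight at least $e^{-t}-o(1)$. Finally, for payoffs in $[0,1]$, the limiting worst-case regret with $m$ moves is at most $m$ times that with two moves. For $m$ a power of two, we construct a weighted average for which the ratio is at least $(m-1)/2$.

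**Keywords** Learning in games · Forecasting · Fictitious play · Hannan consistency · Recency · Potential kernels

## 1 Introduction

A simple way to play a repeated game is to average the opponent's past actions and use a smoothed best response to the average. The choice of weights reflects two competing goals. To follow an opponent who drifts, the player should forget old observations quickly. To be safe against an arbitrary opponent, she should earn in the long run nearly as much as her best fixed move. The second property is called Hannan, or universal, consistency (Hannan, 1957).

Mannor, Shamma, and Arslan (2007) study the *tracking forecast*, a recursive average with step size $k^{-\rho}$. They show that it follows slowly varying sources, and that mixing it with the empirical frequency can help play converge to a Nash equilibrium. They also find that it is weakly calibrated on every binary sequence but fails on a three letter sequence. Their results suggest three questions. Which other combinations of past outcomes are safe to act on? Can any of them forget faster than the tracking forecast? Can safety, like calibration, hold in binary problems and break down in larger ones?

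Earlier work treats particular weightings. Consistency holds for empirical frequencies (Fudenberg & Levine, 1995) and for frequencies computed within categories of stages (Fudenberg & Levine, 1999). Recursive recency weights satisfy a weighted form of consistency (Fudenberg & Levine, 2014). In the other direction, Zapechelnyuk (2008) shows that better-reply rules can fail under bounded recall. Schneider and Vodrahalli (2024) prove that mean-based algorithms run over a sliding window incur constant regret per stage. We know of no characterization for general time-varying weights.

We answer the three questions without assuming that the weights are stationary, monotone, recursive, or positive. The characterization builds on two known ideas. The first is Hunt's theorem, which identifies kernels satisfying a maximum principle with potentials of Markov processes (Hunt, 1957; Dellacherie, Martínez, & San Martín, 2014). Zames and Falb (1968) use related positivity conditions in control. Consistency supplies such a principle only in a limit of time averages, and so gives no direct control of individual weights. We bridge this gap with the second idea, the duality proof of the dense model theorem (Reingold et al., 2008; Gowers, 2010).

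### 1.1 Outline of the paper

Section 2 gives the setup. In Section 3 we characterize the consistent linear forecasts (Theorem 3.1) and deduce that the tracking forecast has the optimal speed of forgetting (Theorem 3.2). In Section 4 we consider forecasts that are only approximately consistent, and bound how their regret can grow with the number of moves (Theorem 4.1). An approximation lemma is proved in Appendix A.

**Notation:**

- $\Delta$ is the probability simplex in $\mathbb R^n$, and $\mathrm{vert}[\Delta]$ is its set of vertices.
- $t^\pm=\max(\pm t,0)$ and $\sigma(t)=1/(1+e^{-t})$. Functions and products of sequences are taken termwise. The constant sequence one is $\mathbf 1$.
- $\langle z\rangle_T=\frac1T\sum_{k=0}^{T-1}z_k$. A bounded sequence $z$ is *null* if $\langle|z|\rangle_T\to0$.
- Matrices indexed by stages are lower triangular, with norm $\|D\|=\sup_k\sum_j|D_{kj}|$.
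- $\mathcal A$ is the Banach algebra of such matrices that have finite norm and map null sequences to null sequences.
- $D\approx D'$ means that $D-D'$ has finite norm and maps every bounded sequence to a null sequence. This relation is preserved under left and right multiplication by elements of $\mathcal A$.

## 2 Linear forecasts

### 2.1 Online prediction set-up

Outcomes $x(k)\in\mathrm{vert}[\Delta]$ are revealed at stages $k=0,1,2,\ldots$.

**Definition 2.1.** A **linear forecast** is a rule
$$f(k)=\sum_{j<k}A_{kj}\,x(j),$$
where $A$ is a fixed strictly lower triangular matrix, $\|A\|<\infty$, and $A\mathbf 1-\mathbf 1$ is null. Two linear forecasts are **equivalent** if $A\approx A'$.

The same matrix can be used with any number of outcomes. Every linear forecast is equivalent to a *normalized* one, whose rows $k\ge1$ sum exactly to one: it suffices to correct the entries $A_{k,k-1}$.

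### 2.2 Regret

A player with $m$ moves has an $m\times n$ payoff matrix $M$. At stage $k$ she uses the mixed strategy $\beta(f(k))$, where $\beta(y)_i$ is proportional to $\exp((My)_i/\tau)$ and $\tau>0$. Her worst-case regret is
$$\mathrm{Reg}(A,M,\tau)=\sup_{\mathbf x}\ \max_i\ \limsup_{T\to\infty}\ \big\langle (Mx)_i-\beta(f)^{\mathrm T}Mx\big\rangle_T .$$
The supremum is over all outcome sequences, so an upper bound also covers opponents who react to her play. Since $\beta$ is Lipschitz, equivalent forecasts have the same regret. Adding a common vector to all rows of $M$ changes neither $\beta$ nor the regret.

Define
$$R_m(A)=\limsup_{\tau\to0}\ \sup_M\ \mathrm{Reg}(A,M,\tau),$$
where $M$ has $m$ rows, any finite number of columns, and entries in $[0,1]$.

For $m=2$ only the difference $z_k\in[-1,1]$ between the two payoffs matters. Every sequence in $[-1,1]$ is a uniform limit of such differences. Hence the supremum over $M$ equals
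$$\delta(\tau)=\sup_{|z|\le1}\ \limsup_{T\to\infty}\ \langle-\sigma(Az/\tau)\,z\rangle_T. \tag{1}$$
This is the worst average loss of a player who may either accept a bet paying $z_k$ or pass.

### 2.3 Tracking forecasts

For $0<\rho<1$, the tracking forecast is
$$f(k+1)=f(k)+(k+1)^{-\rho}(x(k)-f(k)),\qquad f(0)=0.$$
We denote its matrix by $\Phi$. The following lemma is the binary calibration argument of Mannor et al. (2007), applied to real sequences.

**Lemma 2.1.** *For every bounded real sequence $z$ and every $\tau>0$,*
$$\langle\sigma(\Phi z/\tau)z\rangle_T\ge\langle(\Phi z)^+\rangle_T-\tau-o(1),\qquad \langle(\Phi z)^+\rangle_T\le\langle z^+\rangle_T+o(1).$$

**Proof:** Let $g=\Phi z$, and let $\Psi$ be an antiderivative of $\sigma(\cdot/\tau)$. Then
$$(k+1)^\rho\big(\Psi(g_{k+1})-\Psi(g_k)\big)=\sigma(g_k/\tau)(z_k-g_k)+O((k+1)^{-\rho}).$$
By summation by parts, the left sides for $k<T$ add up to $O(T^\rho)$. The first claim follows from $g\sigma(g/\tau)\ge g^+-\tau$. For the second, use $\sigma(g/\tau)z\le z^+$ and let $\tau\to0$. □

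In particular, $R_2(\Phi)=0$.

## 3 Consistent forecasts

We state the characterization in Section 3.1, prove it in Section 3.2, and apply it to forgetting in Section 3.3.

### 3.1 Pooling forecasts

**Definition 3.1.** A **pooling forecast with rate $\theta>0$** is given by
$$f(k)=\sum_{j<k}P_{kj}\big(f(j)+\theta x(j)\big), \tag{2}$$
where $P$ is nonnegative and strictly lower triangular, and

- every column of $P$ sums to at most one;
- the sequence $d_k=1-(1+\theta)\sum_jP_{kj}$ is nonnegative and null.

Think of the forecast as about one unit of a liquid mixture. At stage $j$, an amount $\theta$ of the new outcome is stirred in, and the fraction $P_{kj}$ of the resulting pool is passed to stage $k$. Pools may be split, stored, merged, or discarded. The column condition says that they may not be copied.

The matrix of (2) is $\theta((I-P)^{-1}-I)$. It is nonnegative, and its row sums are $\mathbf 1-(I-P)^{-1}d$. The column condition gives $P\in\mathcal A$, and $\|P\|<1$, so (2) is a linear forecast.

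**Theorem 3.1.** *For a linear forecast $A$, the following are equivalent:*

1. *There is a matrix $M$ with no weakly dominant row such that $\liminf_{\tau\to0}\mathrm{Reg}(A,M,\tau)=0$.*
2. *For every $\theta>0$, $A$ is equivalent to a pooling forecast with rate $\theta$.*
3. *For every $m\times n$ matrix $M$ and every $\tau>0$, $\mathrm{Reg}(A,M,\tau)\le\tau\log m$.*

Here a row is weakly dominant if it is entrywise at least every other row. We call $A$ **consistent** if these conditions hold.

The theorem gives a lower bound for every other linear forecast: in each game without a weakly dominant move, its regret stays bounded away from zero as $\tau\to0$. It also shows that matching pennies is a complete test. For consistency there is no analogue of the three letter counterexample, whatever the weights.

### 3.2 Proofs for Theorem 3.1

Statement 3 clearly implies statement 1.

#### 3.2.1 Statement 2 implies statement 3

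Consider a pooling forecast with rate $\theta$. Fix a move for comparison and subtract its row from all rows of $M$. Then
$$V(y)=\tau\log\sum_i e^{(My)_i/\tau}$$
is convex and nonnegative. Its gradient $M^{\mathrm T}\beta(y)$ has a Lipschitz constant $L$ depending only on $M$ and $\tau$. Also $V(y)-\nabla V(y)^{\mathrm T}y\le\tau\log m$, since the left side is $\tau$ times the entropy of $\beta(y)$.

Put $g(k)=(f(k)+\theta x(k))/(1+\theta)$. The squared Euclidean distance from $x(k)$ to $f(k)$ is at most two, so
$$(1+\theta)V(g(k))\le V(f(k))+\theta\big(\beta(f(k))^{\mathrm T}Mx(k)+\tau\log m\big)+L\theta^2. \tag{3}$$
By convexity,
$$V(f(k))\le(1+\theta)\sum_{j<k}P_{kj}V(g(j))+d_kV(0).$$
The column condition and $V\ge0$ now give $\langle V(f)\rangle_T\le(1+\theta)\langle V(g)\rangle_T+o(1)$. Averaging (3), we find that the regret is at most $\tau\log m+L\theta$. Under statement 2 this bound holds for $A$ with every $\theta>0$.

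#### 3.2.2 Statement 1 implies statement 2

We may assume that $A$ is normalized. Write $B=\|A\|\ge1$.

*Step 1: Finding a bet inside the game.* The best reply regions of the moves are closed, convex, and cover $\Delta$. One of them, say the region $\Gamma$ of move 1, has nonempty interior in the hyperplane of $\Delta$. Since move 1 is not dominant, $\Gamma\ne\Delta$. Subtract row 1 from all rows.

Follow a segment from an interior point of $\Gamma$ to a point of $\Delta\setminus\Gamma$. Parametrize a short piece of it affinely as $y(t)$, $|t|\le B$, with $y(0)$ the last point in $\Gamma$. If the piece is short enough, it lies in the interior of $\Delta$, and
$$\max_i(My(t))_i=ct^+ \tag{4}$$
for some $c>0$. Some row, say row 2, satisfies $(My(t))_2=ct$. For $t<0$ the point $y(t)$ is interior to $\Gamma$, so every nonzero row has strictly negative payoff there.

*Step 2: The sequence $s_k^2=\sum_jA_{kj}^2$ is null.* Draw the outcomes independently with law $y(-b)$, where $0<b\le1$. Then $(Mf(k))_2=-cb+N_k$ for $k\ge1$, with
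$$\mathbb EN_k=0,\qquad |N_k|\le C,\qquad \mathbb EN_k^2\ge v s_k^2 .$$
The constants $C,v>0$ do not depend on $b$, because row 2 is not constant and the segment is interior to $\Delta$.

Fix $s>0$, put $\eta=vs^2/(4C)$, and choose $b$ with $cb\le\eta$. If $s_k\ge s$, then $\mathbb EN_k^+=\frac12\mathbb E|N_k|\ge2\eta$, and so $\mathbb P(N_k\ge\eta)\ge\eta/C$. On that event move 2 is at least as likely as each zero row. The player therefore uses a nonzero row with probability at least $1/m$.

Since $x(k)$ is independent of $f(k)$, her expected payoff at such a stage is at most $-c'$, where $c'>0$ depends on neither $k$ nor $\tau$. At other stages it is at most zero. By Fatou's lemma, the upper density of $\{k:s_k\ge s\}$ is at most $\mathrm{Reg}(A,M,\tau)/c'$. By statement 1 this density is zero.

*Step 3: A maximum principle in time average.* We claim that for every bounded $z$ and every $\theta>0$,
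$$\limsup_{T\to\infty}\ \big\langle(Az)^+-(Az+\theta z)^+\big\rangle_T\le0. \tag{5}$$
By homogeneity assume $|z|\le1$, and put $g=Az$. Draw $x(k)$ independently with law $y(z_k)$. For $k\ge1$, the mean squared distance from $f(k)$ to $y(g_k)$ is at most $s_k^2$. Define the affine functions
$$\ell_k(t)=\beta(y(g_k))^{\mathrm T}My(t).$$
Step 2, the Lipschitz continuity of $\beta$, and Fatou's lemma give
$$\liminf_T\ \langle\ell(z)\rangle_T\ge-\mathrm{Reg}(A,M,\tau).$$
By (4), $\ell_k(t)\le ct^+$ for $|t|\le B$, and $\ell_k(g_k)\ge cg_k^+-\tau\log m$. Taking $t=(g_k+\theta z_k)/(1+\theta)$, we get
$$c(g_k+\theta z_k)^+\ge cg_k^+-\tau\log m+\theta\ell_k(z_k).$$
Averaging and letting $\tau\to0$ along the sequence in statement 1 proves (5).

It follows that $A\in\mathcal A$. Indeed, let $z$ be null with $|z|\le1$, and let $\varepsilon>0$. Apply (5) to $z-\varepsilon\mathbf 1$ with $(1+\theta)\varepsilon\ge B$. The second positive part is at most $\theta|z|$, so $(Az-\varepsilon)^+$ is null. The same holds for $-z$, and $\varepsilon$ is arbitrary.

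*Step 4: From an approximate inverse to a pooling forecast.* Suppose that a strictly lower triangular $R\in\mathcal A$ satisfies
$$(\theta I+A)(I-R)\approx(I-R)(\theta I+A)\approx\theta I. \tag{6}$$
Applying (6) to $\mathbf 1$ shows that $R\mathbf 1-\mathbf 1/(1+\theta)$ is null. For bounded $u$, put $z=(u-Ru)/\theta$. Then $Az+\theta z-u=Az-Ru$ is null, so (5) yields
$$\limsup_T\ \langle(Ru)^+-u^+\rangle_T\le0.$$
By Lemma A.1 there is a nonnegative, strictly lower triangular $P\approx R$ with column sums at most one and row sums at most $1/(1+\theta)$. This $P$ satisfies Definition 3.1, and (6) holds with $P$ in place of $R$. Multiplying by $(I-P)^{-1}\in\mathcal A$ gives
$$\theta I+A\approx\theta(I-P)^{-1}. \tag{7}$$
Thus $A$ is equivalent to a pooling forecast with rate $\theta$.

*Step 5: Continuation in the rate.* It remains to solve (6) for every $\theta$. We continue the resolvent in the manner of Lumer and Phillips (1961), using Step 4 at each step to control the norm.

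If $\theta>B$, take $R=A/\theta-A^2/\theta^2+\cdots$. Now suppose that (6) is solvable for $\theta$, and let $P$ be the solution from Step 4. Then
$$\tfrac12(\theta I+A)(I+P)\approx\tfrac12(I+P)(\theta I+A)\approx\tfrac\theta2I+A.$$
Since $\|P\|<1$, the strictly lower triangular matrix $R'=2P(I+P)^{-1}$ belongs to $\mathcal A$. We have $I-R'=(I+P)^{-1}(I-P)$, and these two factors commute. Hence $R'$ solves (6) for $\theta/2$. Every positive rate is reached from a rate above $B$ by finitely many halvings. □

### 3.3 The speed of forgetting

A cap on the weights limits the influence of any single noisy observation. Under the cap $k^{-\rho}$, a sliding window can discard everything older than about $k^\rho$ stages. A consistent forecast cannot.

**Theorem 3.2.** *Let $0<\rho<1$ and $c>0$. Let $A$ be a consistent linear forecast with $A_{kj}\le ck^{-\rho}$ for all $j<k$. Then for all $t,\varepsilon>0$,*
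$$\sum_{j<k-tk^\rho}A_{kj}\ \ge\ e^{-ct}-\varepsilon \tag{8}$$
*for all $k$ outside a set of density zero. The tracking forecast satisfies the hypotheses with $c=1$, and for it the left side converges to $e^{-t}$.*

**Proof:** *Step 1: Blocks.* Fix $N$, put $h=t/N$ and $s(k)=k^{1-\rho}/(1-\rho)$, and assign stage $k$ to block $b(k)=\lfloor s(k)/h\rfloor$. For a matrix $D$, let
$$D^{[r]}_k=\sum_{j\le k:\ b(j)>b(k)-r}D_{kj}$$
be the weight on the latest $r$ blocks.

If $D\approx0$, then $D^{[r]}$ is null. To see this, take independent uniform signs $\xi_i$, $i\in\mathbb Z$, and set $\zeta_j=\xi_{b(j)}$. Then
$$D_k^{[r]}=\sum_{i=0}^{r-1}\mathbb E\big[\xi_{b(k)-i}(D\zeta)_k\big].$$
Hence $\langle|D^{[r]}|\rangle_T\le r\,\mathbb E\langle|D\zeta|\rangle_T\to0$ by bounded convergence.

Also, $s(k)-s(j)\ge(k-j)k^{-\rho}$, so the cap gives $A^{[1]}\le ch$.

*Step 2: A walk into the past.* Take $P$ as in (7), and put $a=\theta/(1+\theta)$. Choose $\theta$ small and $N$ large enough that $q=a+ch<1$. Consider a Markov chain on the stages. From $k$ it stops with probability $a$, moves to $j$ with probability $P_{kj}$, and otherwise disappears. The probability that it stops at $j$ when started at $k$ is the $(k,j)$ entry of
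$$G=a(I-P)^{-1}\approx aI+(1-a)A.$$
By Step 1, $G^{[1]}\le q$ up to a null sequence.

Let $Q_{kj}$ be the probability that $j$ is the first state visited outside the block of $k$. Then $0\le Q\le(I-P)^{-1}$ entrywise, so $Q\in\mathcal A$. The Markov property gives
$$G^{[r+1]}\le G^{[1]}+QG^{[r]},\qquad Q\mathbf 1\le\mathbf 1-G^{[1]}.$$
Thus a bound $G^{[r]}\le p$, with $p\in[0,1]$, implies $G^{[r+1]}\le p+(1-p)q$, both up to null sequences. By induction, $G^{[N]}\le1-(1-q)^N$ up to a null sequence. By Step 1, $G^{[N]}-a-(1-a)A^{[N]}$ is null, so the same bound holds for $A^{[N]}$.

*Step 3: Passing to the limit.* The stages counted in $A^{[N]}_k$ lie in the window $k-tk^\rho\le j<k$. They include every $j<k$ with $s(k)-s(j)\le t-h$. Uniformly over the window, $s(k)-s(j)=(1+o(1))(k-j)k^{-\rho}$. So at most $(h+o(1))k^\rho$ stages of the window are omitted. Up to a null sequence, the total weight on the window is therefore at most
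$$1-(1-a-ct/N)^N+ct/N.$$
Taking $N$ large and then $a$ small proves (8).

The tracking forecast is consistent by Lemma 2.1 and Theorem 3.1. Its weights satisfy $\Phi_{k,k-1}=k^{-\rho}$ and
$$\Phi_{kj}/\Phi_{k,j+1}=((j+2)^\rho-1)/(j+1)^\rho\le1\qquad(j\le k-2).$$
Its weight on $j<k-r$ is $\prod_{l=k-r+1}^k(1-l^{-\rho})$, which tends to $e^{-t}$ for $r=\lfloor tk^\rho\rfloor$. □

The mean age $\sum_jA_{kj}(k-j)$ measures how far a forecast lags behind a steadily drifting source. Take nonnegative weights and $c=1$. Summing (8) over a fine finite grid of values of $t$ shows that the mean age is at least $(1-\varepsilon)k^\rho$ outside a set of density zero. The product formula bounds the mean age of the tracking forecast by $k^\rho$, while the sliding window achieves about $k^\rho/2$. Under this cap, consistency doubles the smallest possible lag.

## 4 Two moves versus many moves

By Theorem 3.1, $R_2(A)=0$ implies $R_m(A)=0$ for all $m$. We now ask what a small positive value of $R_2(A)$ guarantees for the same forecast in larger games.

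**Theorem 4.1.**

1. *Every linear forecast satisfies $R_m(A)\le m\,R_2(A)$ for all $m\ge2$.*
2. *If $m\ge2$ is a power of two, there is a linear forecast with nonnegative weights such that*
$$R_2(A)\le\frac1{6m-1},\qquad R_m(A)\ge\frac{m-1}{2(6m-1)}.$$

Thus a weighted average can have arbitrarily small regret in all two move games and still lose nearly $1/12$ per stage in a larger game.

### 4.1 Proof of the upper bound

The idea is to raise the player's payoff whenever the forecast of her payoff falls behind that of the leading move. The total amount added is then charged to $m$ bets.

*Step 1: Perturbed leaders.* Assume that $A$ is normalized. Fix $M$ with entries in $[0,1]$, a value of $\tau$, an outcome sequence, and a comparison move $c$. Let $\xi_1,\ldots,\xi_m$ be independent standard Gumbel variables, and put
$$y^i_k=(Mx(k))_i+\tau\xi_i,\qquad r=\max_i\xi_i-\min_i\xi_i .$$
All the $y^i_k$ lie in $[b-D,b]$, where $b=1+\tau\max_i\xi_i$ and $D=1+\tau r$.

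For $k\ge1$, the leader $I_k=\arg\max_i(Ay^i)_k$ has law $\beta(f(k))$. This is the standard representation of the logit rule (McFadden, 1974). The regret at stage $k$ is therefore at most $\mathbb E[y^c_k-y^{I_k}_k]+\tau\mathbb Er$. We choose $I_0$ arbitrarily.

*Step 2: The raised payoffs.* Fix $\xi$ and $\kappa>0$. Define $z$ recursively. Call stage $k$ *behind* if $(Az)_k<\max_i(Ay^i)_k-\kappa$. Set $z_k=b$ at such a stage, and $z_k=y^{I_k}_k$ otherwise. Put
$$w^i=y^i-z,\qquad e^i_k=1_{\{I_k=i\}}(z_k-y^i_k).$$
Then $|w^i|\le D$, and
$$y^c_k-y^{I_k}_k=w^c_k+\sum_ie^i_k. \tag{9}$$

*Step 3: Charging to bets.* Fix $\tau'>0$, and let $\mathcal L(w)=-\sigma(Aw/(D\tau'))\,w$. By (1), $\limsup_T\langle\mathcal L(w)\rangle_T\le D\delta(\tau')$ whenever $|w|\le D$.

Let $\eta=\sigma(-\kappa/(D\tau'))$. Let $\chi_k$ indicate that $(Ay^i)_k$ is within $2\kappa$ of the maximum for some $i\neq I_k$. We claim that
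$$e^i_k\le\mathcal L(w^i)_k+D(\eta+\chi_k). \tag{10}$$
There are three cases.

- If $i=I_k$, then either $w^i_k=e^i_k=0$ or the stage is behind. In the latter case $(Aw^i)_k>\kappa$, so $\mathcal L(w^i)_k\ge(1-\eta)e^i_k$.
- If $i\ne I_k$ and $w^i_k\le0$, then $e^i_k=0\le\mathcal L(w^i)_k$.
- If $i\ne I_k$ and $w^i_k>0$, then $e^i_k=0$ and the stage is not behind. If $\chi_k=0$, this gives $(Aw^i)_k\le-\kappa$ and hence $\mathcal L(w^i)_k\ge-D\eta$. If $\chi_k=1$, use $\mathcal L(w^i)_k\ge-D$.

Since $w+\mathcal L(w)=\mathcal L(-w)$, (9) and (10) give
$$y^c_k-y^{I_k}_k\le\mathcal L(-w^c)_k+\sum_{i\ne c}\mathcal L(w^i)_k+mD(\eta+\chi_k).$$
Take expectations and time averages. As $D$ is integrable, Fatou's lemma bounds the limiting regret by
$$m\,\delta(\tau')\,\mathbb ED+m\,\mathbb E[D\eta]+m\sup_{k\ge1}\mathbb E[D\chi_k]+\tau\mathbb Er .$$
The second term vanishes as $\tau'\to0$. The third then vanishes as $\kappa\to0$, because each $\xi_i-\xi_j$ with $i\ne j$ has a bounded density and $\mathbb ED^2<\infty$. Thus
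$$\mathrm{Reg}(A,M,\tau)\le m(1+\tau\mathbb Er)R_2(A)+\tau\mathbb Er.$$
The bound is uniform in $M$, and we let $\tau\to0$. □

### 4.2 The example

The example is a cascade of tracking forecasts. Let $H$ be the $(m-1)\times m$ matrix formed by the nonconstant rows of the Sylvester–Hadamard matrix. Its entries are $\pm1$, and its rows are orthogonal and sum to zero.

*Step 1: The forecast.* Divide time into rounds of $6m-1$ stages, labeled in a fixed order:

- four stages of type $(1,j)$ for each $j\le m$;
- one stage of type $(2,j)$ for each $j\le m$;
- one stage of type $(3,i)$ for each $i\le m-1$.

Let $z^1_j,z^2_j,z^3_i$ be the sequences, indexed by rounds, of the outcomes of each type. For the first type we take the mean of the four outcomes. Let $\Phi$, with $\rho=1/2$, act on the round index. The forecasts for the three types are
$$g^1_j=\Phi z^1_j,\qquad g^2_j=\Phi\,\frac{z^2_j+g^1_j}{2},\qquad g^3_i=\Phi\,\frac{z^3_i+Z_i}{4},$$
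where $h_j=\Phi g^1_j$ and
$$Z_i=\frac1m\sum_j\big(2g^2_j+(1+2H_{ij})h_j\big)=\frac1m\sum_j\big(\Phi z^2_j+2(1+H_{ij})h_j\big).$$
The second expression shows that all weights are nonnegative and that the total weight in $Z_i$ tends to three. Each forecast uses only earlier rounds and has total weight tending to one.

*Step 2: Two moves.* Apply the forecast to a scalar sequence in $[-1,1]$. For vectors $s,u$ with entries in $[0,1]$, put $p=(\sum_is_i)(\sum_ju_j)$. Orthogonality gives $|s^{\mathrm T}Hu|\le\sqrt{mp}$, a form of Lindsey's lemma. Therefore
$$\frac1m\sum_{i,j}s_i(1+2H_{ij})u_j\ge\frac{p-2\sqrt{mp}}m\ge-1.$$
In each round, apply this with $s_i=\sigma(g^3_i/\tau)$ and $u_j=h_j^-$. We obtain
$$\sum_is_iZ_i\le2\sum_j(g^2_j)^++3\sum_jh_j^++1. \tag{11}$$

Let $S_1$ and $S_2$ be the averages of $\sum_j(g^1_j)^+$ and $\sum_j(g^2_j)^+$ over the first $T$ rounds. By the second part of Lemma 2.1, the average of $\sum_jh_j^+$ is at most $S_1+o(1)$.

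Now apply the first part of Lemma 2.1 to the inputs $z^1_j$, $(z^2_j+g^1_j)/2$, and $(z^3_i+Z_i)/4$, using (11) for the last. Up to $o(1)$, the bettor's average gains per round from the three types are at least
$$4S_1-4m\tau,\qquad 2S_2-S_1-2m\tau,\qquad -2S_2-3S_1-1-4m\tau.$$
Their sum is $-1-10m\tau$. By (1), $R_2(A)\le1/(6m-1)$.

*Step 3: Many moves.* Choose $b,\varepsilon>0$ with $b+\varepsilon<1/2$. The player may pass, for a payoff of zero, or take one of the bets $l=1,\ldots,m-1$. Nature uses a periodic sequence in which the outcome depends only on the type of the stage. The table gives the payoff of bet $l$ and the limit of its forecast.

| Type | Payoff of bet $l$ | Limit of its forecast |
|---|---|---|
| $(1,j)$ | $(H_{lj}-1)/2$ | $(H_{lj}-1)/2$ |
| $(2,j)$ | $(1-H_{lj})/2-\varepsilon$ | $-\varepsilon/2$ |
| $(3,i)$ | $-b$ | $(1_{\{l=i\}}-\tfrac12-\varepsilon-b)/4$ |

The last entry follows from
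$$\frac1m\sum_j(1+2H_{ij})\frac{H_{lj}-1}2=1_{\{l=i\}}-\frac12 .$$
Each column of the payoff matrix has range at most one, so it can be shifted into $[0,1]$.

At stages of the first type, no bet gains anything. As $\tau\to0$, the player passes at stages of the second type. At a stage of type $(3,i)$ she takes bet $i$ and loses $b$. Her limiting regret against always passing is at least $b(m-1)/(6m-1)$. Letting $b\to1/2$ completes the proof. □

## 5 Concluding remarks

Among linear forecasts, the boundary of universal consistency is the same for every game without a weakly dominant move. The tracking forecast is extremal in this class: with the same cap on individual weights, no consistent forecast has a smaller asymptotic memory tail on a set of stages of positive upper density. The size of the game matters only for approximate consistency, where it can multiply the regret by a factor of order $m$.

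These results concern weights chosen in advance. They do not cover weights that adapt to the observed outcomes. It remains to close the gap between $(m-1)/2$ and $m$ in Theorem 4.1, and to find the least regret caused by a given violation of (8).

## Appendix

### A. Replacing an almost positive matrix by a positive one

Step 2 below adapts the duality argument of Reingold et al. (2008) and Gowers (2010). It preserves the support of the matrix, so the resulting forecast does not use future outcomes.

**Lemma A.1.** *Let $R\in\mathcal A$ be strictly lower triangular, with $R\mathbf 1-c\mathbf 1$ null for some $c>0$. Suppose that $\limsup_T\langle(Ru)^+-u^+\rangle_T\le0$ for every bounded $u$. Then there is a nonnegative, strictly lower triangular $P\approx R$ with row sums at most $c$ and column sums at most one.*

**Proof:** *Step 1: Uniformity.* Let
$$\gamma_T=\sup_{|u|\le1}\langle(Ru)^+-u^+\rangle_T\ge0.$$
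We claim that $\gamma_T\to0$. Otherwise $\gamma_T>\varepsilon$ for some $\varepsilon>0$ and arbitrarily large $T$. Changing the first $N$ terms of $u$ changes the average by at most
$$\frac2T\Big(N+\sum_{j<N}\sum_{k<T}|R_{kj}|\Big).$$
For fixed $N$ this tends to zero, since each column of $R$ is null. Hence every finite prefix can be extended to a longer one whose average exceeds $\varepsilon/2$. Repeating the extension produces a sequence that contradicts the hypothesis.

*Step 2: A finite horizon.* Restrict all matrices to indices below $T$, and write $D\bullet Y=\sum_{k,j}D_{kj}Y_{kj}$. Let $\mathcal Y$ be the convex hull of the matrices $su^{\mathrm T}$ with $s,u\in\{-1,1\}^T$. Define
$$|D|_T=\max_{Y\in\mathcal Y}D\bullet Y=\max_{|u|\le1}\sum_{k<T}|(Du)_k|.$$
By the minimax theorem, with positive parts and inequalities taken entrywise,
$$\min_{0\le P\le R^+}|P-R|_T=\max_{Y\in\mathcal Y}\big(-R^+\bullet Y^--R\bullet Y\big)\le\max_{Y\in\mathcal Y}\big(-R\bullet Y^+\big).$$

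Write $Y=\mathbb E[su^{\mathrm T}]$, and let $\widehat Y$ be the mean of $N$ independent samples of $su^{\mathrm T}$. Each entry of $\mathbb E[\widehat Y^+]$ is within $N^{-1/2}$ of the corresponding entry of $Y^+$.

The matrix $\widehat Y^+$ has at most $2^N$ distinct rows. The rows equal to a given $v\in[0,1]^T$ contribute at most $\sum_{k<T}(R(-v))_k^+\le T\gamma_T$ to $-R\bullet\widehat Y^+$. Consequently,
$$-R\bullet Y^+\le T\big(\|R\|N^{-1/2}+2^N\gamma_T\big).$$
Letting $T\to\infty$ and then $N\to\infty$, we see that minimizers $P^{(T)}$ satisfy $|P^{(T)}-R|_T=o(T)$.

*Step 3: All horizons.* Define $P'$ by taking row $k$ from $P^{(2^i)}$ when $2^{i-1}\le k<2^i$, with row zero equal to zero. Then $0\le P'\le R^+$, so $P'$ is strictly lower triangular and has finite norm. Moreover,
$$|P'-R|_T\le\sum_{i\ge1:\ 2^{i-1}<T}|P^{(2^i)}-R|_{2^i}=o(T).$$
Thus $P'\approx R$.

*Step 4: Trimming.* For a given $T$, let $u$ be the indicator of the columns $j$ with $\sum_{k<T}P'_{kj}>1$. Then
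$$\sum_j\Big(\sum_{k<T}P'_{kj}-1\Big)^+=\sum_{k<T}\big((P'u)_k-u_k\big)\le|P'-R|_T+T\gamma_T=o(T).$$
Truncate each column at the point where its partial sum reaches one. The total mass removed from rows below $T$ is exactly the left side. So the resulting matrix $P''$ satisfies $P''\approx R$.

Finally, scale down to $c$ each row of $P''$ whose sum exceeds $c$. The mass removed from the rows is $(P''\mathbf 1-c\mathbf 1)^+$, which is null. The resulting matrix is the required $P$. □

## References

Dellacherie, C., Martínez, S., & San Martín, J. (2014). *Inverse M-matrices and ultrametric matrices*. Lecture Notes in Mathematics 2118. Springer.

Fudenberg, D., & Levine, D. K. (1995). Consistency and cautious fictitious play. *Journal of Economic Dynamics and Control*, *19*, 1065–1089.

Fudenberg, D., & Levine, D. K. (1999). Conditional universal consistency. *Games and Economic Behavior*, *29*, 104–130.

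Fudenberg, D., & Levine, D. K. (2014). Recency, consistent learning, and Nash equilibrium. *Proceedings of the National Academy of Sciences*, *111*, 10826–10829.

Gowers, W. T. (2010). Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bulletin of the London Mathematical Society*, *42*, 573–606.

Hannan, J. (1957). Approximation to Bayes risk in repeated play. In *Contributions to the theory of games*, vol. 3 (pp. 97–139). Princeton University Press.

Hunt, G. A. (1957). Markoff processes and potentials II. *Illinois Journal of Mathematics*, *1*, 316–369.

Lumer, G., & Phillips, R. S. (1961). Dissipative operators in a Banach space. *Pacific Journal of Mathematics*, *11*, 679–698.

Mannor, S., Shamma, J. S., & Arslan, G. (2007). Online calibrated forecasts: Memory efficiency versus universality for learning in games. *Machine Learning*, *67*, 77–115.

McFadden, D. (1974). Conditional logit analysis of qualitative choice behavior. In P. Zarembka (Ed.), *Frontiers in econometrics* (pp. 105–142). Academic Press.

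Reingold, O., Trevisan, L., Tulsiani, M., & Vadhan, S. (2008). Dense subsets of pseudorandom sets. In *Proceedings of the 49th IEEE symposium on foundations of computer science* (pp. 76–85).

Schneider, J., & Vodrahalli, K. (2024). Online learning with bounded recall. In *Proceedings of the 41st international conference on machine learning*. arXiv:2205.14519.

Zames, G., & Falb, P. L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, *6*, 89–108.

Zapechelnyuk, A. (2008). Better-reply dynamics with bounded recall. *Mathematics of Operations Research*, *33*, 869–879.
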